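# A Short Convergence Proof for the Scaled Conjugate Gradient Method in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorems of Sato, Izumi, and Iiduka (2024) for the scaled conjugate gradient method with constant and diminishing learning rates. Every conclusion follows from one weighted inequality. It is obtained by moving the memory terms to the other side of the update before squaring, and by using the slack in the bound on the iterates as a potential. As printed, the theorems are false: a scaling factor is missing from their constants, and two hypotheses used in the original proof are missing from the statements. We prove them in full with these repairs, and show by one-dimensional examples that none of the three repairs can be omitted.

## 1 Introduction

Adaptive methods such as Adagrad (Duchi et al., 2011), Adam (Kingma and Ba, 2015), and AMSGrad (Reddi et al., 2018) precondition stochastic gradients with a diagonal matrix. Sato et al. (2024) combined such methods with a scaled conjugate gradient (SCG) direction. Their main results bound the average of $\mathbb{E}[\langle x_k-x,\nabla f(x_k)\rangle]$ over $n$ iterations. The bound is $\mathcal{O}(1/n)+C_1\alpha+C_2\beta+C_3\delta$ for constant learning rates and $\mathcal{O}(1/\sqrt n)$ for suitable diminishing ones. They also bound the lower limit of this quantity in both settings.

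The original proof consists of three lemmas and three separate summation arguments. Ours consists of one induction and one telescoping sum, as Table 1 shows.

**Table 1: Comparison of the two proofs**

| Step | Sato et al. (2024) | This paper |
|---|---|---|
| Moment estimates | Second moments of $\mathsf{G}_n$, $m_n$, and the search direction | First moments only |
| Growth of $\mathsf{H}_n$ | Estimated separately in each of three arguments | Has a favorable sign and is dropped |
| Averaged bounds | Summation by parts and estimates of four sums | Theorem 4 |
| Lower limit, constant rates | Contradiction argument with three thresholds | Limit of the averaged bound |
| Lower limit, diminishing rates | A further summation | Theorem 4 |

### 1.1 Motivation

The method under study is the following.

**Algorithm 1 (SCG method of Sato et al., 2024).** Choose $\alpha_n>0$, $\beta_n\in[0,1)$, $\gamma_n\ge0$, $\delta_n\in[0,1/2]$, $\zeta\in[0,1)$, and $x_0,\mathsf{G}_{-1},m_{-1}\in\mathbb{R}^d$. For $n=0,1,\dots$, draw a stochastic gradient $g_n:=\mathsf{G}(x_n,\xi_n)$ and set

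$$
\begin{aligned}
\mathsf{G}_n&:=(1+\gamma_n)g_n-\delta_n\mathsf{G}_{n-1},\\
m_n&:=\beta_nm_{n-1}+(1-\beta_n)\mathsf{G}_n,\\
x_{n+1}&:=x_n-\frac{\alpha_n}{1-\zeta^{n+1}}\mathsf{H}_n^{-1}m_n.
\end{aligned}
$$

Here, $\mathsf{H}_n=\mathsf{diag}(h_{n,i})$ is positive definite and may depend on $\xi_0,\dots,\xi_n$.

Our first motivation is to avoid the two sources of length in the existing analysis. Expanding $\|x_{n+1}-x\|_{\mathsf{H}_n}^2$ produces the square of the entire momentum vector, which must then be estimated. Moreover, the norm changes with $n$, so the distances do not telescope.

Our second motivation is to obtain correct statements. The original proof quotes a bound on $\mathbb{E}[\|m_n\|^2]$ from Iiduka (2022), where $\mathsf{G}_n=g_n$. That bound can fail when $\gamma_n>0$, and so can the printed conclusions.

### 1.2 Contribution

We prove both main theorems of Sato et al. (2024, Section 3.2) from first principles, as Theorems 1 and 2 below. All the inequalities keep their original form. The statements need three repairs.

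1. **The constants.** In the definitions of $\tilde M$ and $\hat M$, the gradient bound $M$ is replaced by $(1+\sup_n\gamma_n)M$. Nothing changes when $\gamma_n\equiv0$. For every constant $\gamma>0$, Section 4.1 gives an example that violates the printed bounds and attains the repaired bound on the lower limit with equality.
2. **Bounded scaling.** The sequence $(\gamma_n)$ is assumed to be bounded. This is automatic except under condition (C1) below. The original proof uses the stronger condition $\gamma_n\le1$. Section 4.2 shows that boundedness cannot be dropped.
3. **Monotone steps.** Under condition (C2) below, the original proof invokes an auxiliary theorem whose hypotheses include monotonicity of the effective step. We prove the conclusion under those hypotheses, and alternatively for any nonincreasing $(\alpha_n)$. Section 4.3 shows that (C2) alone is insufficient.

We also read the printed definition $\hat M:=\max\{M^2,\|\mathsf{G}_{-1}\|^2\}$ as a definition of $\hat M^2$, which is how the original proof uses it.

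### 1.3 Related work

The closest works are Sato et al. (2024) and its predecessors, Iiduka and Kobayashi (2020) for $\gamma_n=0$ and Iiduka (2022) for $\gamma_n=\delta_n=0$. They build on the squared-distance argument familiar from Zinkevich (2003) and Reddi et al. (2018), and so do we.

Phuong and Phong (2019) observed that a decreasing $\beta_n$ can destroy the monotonicity on which this argument relies. The same issue affects the original proof of the diminishing-rate bound, and our choice of weights avoids it (see the end of Appendix A.4).

Alacaoglu et al. (2020) obtained regret bounds for AMSGrad with constant momentum. Their bounds are sharper than those considered here in that they have no $C_2\beta$ term. Their proof adds a decomposition of the gradient to the standard argument, retains the estimate of the squared momentum, and does not treat the SCG direction.

Our two devices have precedents. Momentum methods are viewed as inexact gradient methods by, for example, Khanh et al. (2025). Pairing part of a step with the new iterate is standard for composite and inexact proximal methods (Duchi et al., 2010; Schmidt et al., 2011). The slack potential is Abel's inequality written as a potential argument, in the spirit of Bansal and Gupta (2019). Our contribution is to combine these devices so that one inequality yields all the conclusions.

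Section 2 fixes the setting, Section 3 states the theorems, Section 4 gives the examples, and Section 5 concludes. Appendix A contains the complete proofs.

## 2 Mathematical Preliminaries

### 2.1 Notation and definitions

We write $\mathbb{N}:=\{0,1,\dots\}$ and $[d]:=\{1,\dots,d\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a positive-definite matrix $H$, we put $\|u\|_H^2:=\langle u,Hu\rangle$. An arbitrary reference point $x\in\mathbb{R}^d$ is fixed throughout, and $u_n:=x_n-x$.

### 2.2 Assumptions

The assumptions are those of Sato et al. (2024), written in the form in which their proof uses them. Inequalities between random variables hold almost surely.

**Assumption 2.1.** There are constants $M,B_i,\tilde B,D$ such that the following hold for all $n\in\mathbb{N}$ and $i\in[d]$.

- **(A1)** The loss $f\colon\mathbb{R}^d\to\mathbb{R}$ is an average of finitely many continuously differentiable functions.
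- **(A2)** $\mathbb{E}[g_n\mid\xi_0,\dots,\xi_{n-1}]=\nabla f(x_n)$.
- **(A3)** $\mathbb{E}[\|g_n\|^2]\le M^2$.
- **(A4)** $h_{n+1,i}\ge h_{n,i}\ge\tilde B^{-2}$.
- **(A5)** $\mathbb{E}[h_{n,i}]\le B_i$.
- **(A6)** $u_{n,i}^2\le D$.

The lower bound in (A4) restates the definition of the finite constant $\tilde B$ in the original theorems. The constant $D$ may depend on $x$.

We assume $\tilde\gamma:=1+\sup_n\gamma_n<+\infty$ and define

$$
\tilde M:=\max\{\|m_{-1}\|,\tilde\gamma M\},\qquad \hat M:=\max\{\|\mathsf{G}_{-1}\|,\tilde\gamma M\}. \tag{1}
$$

We also abbreviate $\tilde\zeta:=1-\zeta$, $B:=\sum_{i=1}^dB_i$, and $R:=\sqrt{Dd}$, so that $\|u_n\|\le R$.

### 2.3 Performance measure

The quantity to be bounded is $V_n:=\mathbb{E}[\langle x_n-x,\nabla f(x_n)\rangle]$. Since $x_n$ is determined by $\xi_0,\dots,\xi_{n-1}$, conditions (A2), (A3), and (A6) give

$$
V_n=\mathbb{E}[\langle u_n,g_n\rangle],\qquad |V_n|\le RM. \tag{2}
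$$

If $f$ is convex and $x$ minimizes $f$, then $\mathbb{E}[f(x_n)-f(x)]\le V_n$. In that case, the bounds below also apply to function values.

## 3 Convergence Analyses of Algorithm 1

### 3.1 Outline of our results

Theorem 1 treats constant learning rates, and Theorem 2 treats diminishing ones. The choice $\eta=1/2$ in Theorem 2(iii) gives the rate $\mathcal{O}(1/\sqrt n)$.

Both rest on two observations. First, if the part of $m_n$ inherited from earlier iterations is placed beside $x_{n+1}$ before the update is squared, then its square can be discarded. Second, the slack $\sum_ih_{n,i}(D-u_{n,i}^2)$ can only increase when the weights $h_{n,i}$ increase, so a changing norm needs no correction term.

### 3.2 Our detailed results

Both theorems are stated in the setting of Section 2.2, with $\tilde b:=1-\beta$. The first is proved in Appendix A.3.

**Theorem 1.** *Let $\alpha_n=\alpha$, $\beta_n=\beta$, $\gamma_n=\gamma$, and $\delta_n=\delta$ for all $n$. Then*

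$$
\liminf_{n\to+\infty}V_n\le\frac{\tilde B^2\tilde M^2}{2\tilde b\tilde\gamma\tilde\zeta^2}\alpha+\frac{\tilde MR}{\tilde b\tilde\gamma\tilde\zeta}\beta+\frac{4\hat MR}{\tilde\gamma\tilde\zeta}\delta, \tag{3}
$$

*and, for all $n\ge1$,*

$$
\frac1n\sum_{k=1}^nV_k\le\frac{DB}{2\tilde b\alpha n}+\frac{\tilde B^2\tilde M^2}{2\tilde b\tilde\zeta^2}\alpha+\frac{\tilde MR}{\tilde b}\beta+\frac{4\hat MR}{\tilde\gamma}\delta. \tag{4}
$$

The second theorem, proved in Appendix A.4, uses two conditions from Sato et al. (2024).

- **(C1)** $\sum_n\alpha_n=+\infty$, while $\sum_n\alpha_n^2$, $\sum_n\alpha_n\beta_n$, $\sum_n\alpha_n\gamma_n$, and $\sum_n\alpha_n\delta_n$ are finite.
- **(C2)** $n\alpha_n\to+\infty$, $\frac1n\sum_{k=0}^n(\alpha_k+\beta_k+\delta_k)\to0$, and $(\gamma_n)$ is nonincreasing.

**Theorem 2.**

*(i) Under (C1), $\liminf_{n\to+\infty}V_n\le0$.*

*(ii) Assume (C2) and one of the following:*

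- *(a) $(\alpha_n)_{n\ge1}$ is nonincreasing;*
- *(b) $\kappa_n:=\alpha_n(1-\beta_n)(1+\gamma_n)/(1-\zeta^{n+1})$ is nonincreasing for $n\ge1$, and $\limsup_n\beta_n<1$.*

*Then $\limsup_{n\to+\infty}\frac1n\sum_{k=1}^nV_k\le0$.*

*(iii) Let $\alpha_n=\alpha n^{-\eta}$, $\beta_n=\beta^n$, and $\delta_n=\delta^n$ for $n\ge1$, where $\alpha>0$ and $\eta\in(0,1)$. Let $\beta_0=\beta$ and $\delta_0=\delta$, and let $(\gamma_n)$ be nonincreasing. Then, for all $n\ge1$,*

$$
\frac1n\sum_{k=1}^nV_k\le\frac{DB}{2\tilde b\alpha n^{1-\eta}}+\frac{\alpha\tilde B^2\tilde M^2}{2\tilde b\tilde\zeta^2(1-\eta)n^{\eta}}+\frac{\beta\tilde MR}{\tilde b(1-\beta)n}+\frac{4\delta\hat MR}{(1-\delta)n}. \tag{5}
$$

Alternative (b) is the hypothesis on which the original proof relies. The original rate inequality is (5) with $\alpha=1$.

The original schedules give no admissible values at $n=0$, which is why (iii) specifies $\beta_0$ and $\delta_0$. The proof shows that any other admissible choice adds at most $\beta\hat MR/((1-\beta)n)$ to (5). The value of $\alpha_0$ is arbitrary.

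## 4 Examples

The examples justify the repairs in Section 1.2 and are not used in the proofs. In each of them, $d=1$, $x=0$, $\mathsf{H}_n=1$, $\beta_n=\zeta=0$, and $m_{-1}=\mathsf{G}_{-1}=0$. The gradients are exact, and

$$
f'(t)=\max\{-1,\min\{1,t/s\}\}
$$

for some $s>0$. Thus $M=\tilde B=B=1$, and $V_n=|x_n|$ whenever $|x_n|\ge s$. All the trajectories are bounded, so Assumption 2.1 holds.

### 4.1 The scaling factor in the constants

Take $\alpha_n=\alpha$, $\gamma_n=\gamma>0$, $\delta_n=0$, and $x_0=s=\alpha\tilde\gamma/2$. Then $x_n=(-1)^ns$, so $V_n=\alpha\tilde\gamma/2$ for all $n$.

With the printed value $\tilde M=1$, the right-hand sides of (3) and (4) are $\alpha/(2\tilde\gamma)$ and $\alpha/2+\mathcal{O}(1/n)$. Both inequalities therefore fail. With the value $\tilde M=\tilde\gamma$ from (1), inequality (3) is an equality.

The printed form of (5) fails as well. Keep $\gamma_n$ and $\delta_n$, and take $s=\tilde\gamma/2$, $x_0=2s$, $\alpha_0=1/2$, and $\alpha_k=k^{-\eta}$ for $k\ge1$. Then $x_1=s$, $x_{k+1}=(1-2k^{-\eta})x_k$, and $D=4s^2$. Fix $n$ and let $\eta\to0$. The left-hand side of (5) tends to $\tilde\gamma/2$. The printed right-hand side tends to $2s^2/n+1/2$, which is smaller for large $n$.

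### 4.2 Unbounded scaling under (C1)

Take $s=1$, $x_0=3$, and

$$
(\alpha_n,\gamma_n,\delta_n)=
\begin{cases}
\left(\frac{2^{-n}}{n+2},\ n+1,\ 0\right)&\text{if $n$ is even},\\[1mm]
\left(\frac1{n+1},\ 0,\ \frac1{n+1}\right)&\text{if $n$ is odd}.
\end{cases}
$$

Condition (C1) holds. As long as the iterates exceed $1$, we have $\mathsf{G}_n=n+2$ for even $n$ and $\mathsf{G}_n=0$ for odd $n$. The total distance traveled is thus at most $\sum_{j\ge0}4^{-j}=4/3$. Hence $V_n=x_n\ge5/3$ for all $n$.

### 4.3 Nonmonotone steps under (C2)

Take $s=1/4$, $x_0=1/2$, and $\gamma_n=\delta_n=0$. Arrange the learning rates in blocks $j=1,2,\dots$, where block $j$ consists of $j$ steps of size $1/(4j)$ followed by one step of size $3/4$.

If $n$ lies in block $j$, then $n\ge j(j-1)/2$, $\alpha_n\ge1/(4j)$, and $\sum_{k\le n}\alpha_k\le j$. Hence (C2) holds. However, each block moves the iterate from $\pm1/2$ to $\pm1/4$ and then to $\mp1/2$. Therefore $V_n\ge1/4$ for all $n$.

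## 5 Conclusion

The constant-rate and diminishing-rate theorems for the SCG method follow from a single weighted inequality. Its proof needs neither second moments of the momentum nor estimates of the increments of the preconditioner. The printed theorems require a corrected gradient constant and two hypotheses already used in their original proof. With these repairs, all their conclusions hold.

## Appendix A

Define

$$
a_n:=\frac{\alpha_n}{1-\zeta^{n+1}},\qquad c_n:=(1-\beta_n)(1+\gamma_n),\qquad p_n:=\beta_nm_{n-1}-(1-\beta_n)\delta_n\mathsf{G}_{n-1}.
$$

Then $\alpha_n\le a_n\le\alpha_n/\tilde\zeta$, and $(a_n)$ is nonincreasing whenever $(\alpha_n)$ is. Since $m_n=c_ng_n+p_n$, the update can be written as

$$
u_{n+1}+a_n\mathsf{H}_n^{-1}p_n=u_n-a_nc_n\mathsf{H}_n^{-1}g_n. \tag{6}
$$

Let $\bar\delta_{-1}:=0$ and $\bar\delta_n:=\beta_n\bar\delta_{n-1}+(1-\beta_n)\delta_n$. This moving average satisfies $0\le\bar\delta_n\le\sup_k\delta_k\le1/2$, and hence $\bar\delta_n\le\beta_n+\delta_n$.

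### A.1 Lemma

**Lemma 3.** *For all $n\in\mathbb{N}$, $\mathbb{E}\|p_n\|\le\tilde M\beta_n+2\hat M\bar\delta_n$.*

*Proof.* Suppose that $\mathbb{E}\|\mathsf{G}_{n-1}\|\le2\hat M$ and $\mathbb{E}\|m_{n-1}\|\le\tilde M+2\hat M\bar\delta_{n-1}$, as is true for $n=0$. The triangle inequality and $\mathbb{E}\|g_n\|\le M$ give

$$
\begin{aligned}
\mathbb{E}\|p_n\|&\le\beta_n(\tilde M+2\hat M\bar\delta_{n-1})+2\hat M(1-\beta_n)\delta_n=\tilde M\beta_n+2\hat M\bar\delta_n,\\
\mathbb{E}\|m_n\|&\le(1-\beta_n)\tilde M+\mathbb{E}\|p_n\|\le\tilde M+2\hat M\bar\delta_n,\\
\mathbb{E}\|\mathsf{G}_n\|&\le\hat M+\tfrac12\cdot2\hat M=2\hat M.
\end{aligned}
$$

The claim follows by induction. ∎

### A.2 Theorem

**Theorem 4.** *Put*

$$
e_n:=\frac{\tilde B^2\tilde M^2}{2\tilde\zeta}\alpha_n+\tilde MR\beta_n+2\hat MR\bar\delta_n.
$$

*If $w_k>0$ and $(w_k/a_k)_{k\ge1}$ is nondecreasing, then, for all $n\ge1$,*

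$$
\sum_{k=1}^nw_k(c_kV_k-e_k)\le\frac{DB\,w_n}{2a_n}. \tag{7}
$$

*Proof.* Take squared $\mathsf{H}_k$-norms in (6) at index $k$, and drop the term quadratic in $p_k$ from the left-hand side. Using (A4), we obtain

$$
\|u_{k+1}\|_{\mathsf{H}_k}^2+2a_k\langle u_{k+1},p_k\rangle\le\|u_k\|_{\mathsf{H}_k}^2-2a_kc_k\langle u_k,g_k\rangle+a_k^2c_k^2\tilde B^2\|g_k\|^2. \tag{8}
$$

Define the expected slack $S_k:=\mathbb{E}\sum_ih_{k,i}(D-u_{k,i}^2)$. By (A5) and (A6), $0\le S_k\le DB$. By (A4) and (A6),

$$
\mathbb{E}\left[\|u_k\|_{\mathsf{H}_k}^2-\|u_{k+1}\|_{\mathsf{H}_k}^2\right]=\mathbb{E}\Big[\sum_ih_{k,i}(D-u_{k+1,i}^2)\Big]-S_k\le S_{k+1}-S_k.
$$

Now take expectations in (8). By (2), Lemma 3, $\|u_{k+1}\|\le R$, and $c_kM\le\tilde M$, we get

$$
2a_k(c_kV_k-e_k)\le S_{k+1}-S_k.
$$

Multiply by $\lambda_k:=w_k/(2a_k)$, and set $\lambda_0:=0$. Since $S_k\ge0$ and $\lambda_k\ge\lambda_{k-1}$,

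$$
w_k(c_kV_k-e_k)\le\lambda_kS_{k+1}-\lambda_{k-1}S_k.
$$

The right-hand sides sum to $\lambda_nS_{n+1}\le\lambda_nDB$. ∎

### A.3 Proof of Theorem 1

We claim that

$$
\frac1n\sum_{k=1}^nV_k\le\frac1{\tilde b\tilde\gamma}\left(\frac{DB}{2\alpha n}+\frac{\tilde B^2\tilde M^2}{2\tilde\zeta}\alpha+\tilde MR\beta\right)+\frac{4\hat MR}{\tilde\gamma}\delta. \tag{9}
$$

If $\beta\le1/2$, this follows from (7) with $w_k=1$, because $c_k=\tilde b\tilde\gamma$, $\bar\delta_k\le\delta$, and $2/\tilde b\le4$. If $\beta>1/2$, then (2) already gives $V_k\le RM\le\tilde MR\beta/(\tilde b\tilde\gamma)$.

Since $\tilde\gamma\ge1\ge\tilde\zeta$, inequality (9) implies (4). The lower limit of a sequence is at most that of its averages, so letting $n\to+\infty$ in (9) gives (3). ∎

### A.4 Proof of Theorem 2

Note that $0\le e_k\le C(\alpha_k+\beta_k+\delta_k)$ for a constant $C$.

**(i)** Take $w_k=a_k$ in (7). By (C1),

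$$
\sum_{k=1}^na_kc_kV_k\le\frac{DB}2+\sum_{k=1}^{\infty}a_ke_k<+\infty,\qquad\sum_{k=1}^\infty a_kc_k\ge\sum_{k=1}^\infty\alpha_k(1-\beta_k)=+\infty.
$$

Hence $\liminf_nV_n\le0$.

**(ii)** In case (a), take $w_k=1/(1+\gamma_k)\le1$, so that $w_k/a_k$ is nondecreasing and $w_kc_k=1-\beta_k$. Adding the inequalities $\beta_kV_k\le RM\beta_k$ to (7) gives

$$
\sum_{k=1}^nV_k\le\frac{DB}{2\alpha_n}+\sum_{k=1}^ne_k+RM\sum_{k=1}^n\beta_k. \tag{10}
$$

In case (b), $b:=\sup_k\beta_k<1$. Take $w_k=1/c_k\le1/(1-b)$, so that $w_k/a_k=1/\kappa_k$. Then (7) gives

$$
\sum_{k=1}^nV_k\le\frac1{1-b}\left(\frac{DB}{2\alpha_n}+\sum_{k=1}^ne_k\right).
$$

In both cases, the right-hand side is $o(n)$ by (C2).

**(iii)** Inequality (10) applies, and it remains to evaluate its sums. We have $\sum_{k=1}^nk^{-\eta}\le n^{1-\eta}/(1-\eta)$ and $\sum_{k=1}^n\beta_k\le\beta/(1-\beta)$. The numbers $t_k:=\beta_k/(1-\beta_k)$ are nonincreasing, so the recursion for $\bar\delta_k$ gives

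$$
\bar\delta_k=\delta_k+t_k(\bar\delta_{k-1}-\bar\delta_k)\le\delta_k+t_k\bar\delta_{k-1}-t_{k+1}\bar\delta_k.
$$

Since $t_1\bar\delta_0=\beta\delta$, it follows that

$$
\sum_{k=1}^n\bar\delta_k\le\frac{\delta}{1-\delta}+t_1\bar\delta_0\le\frac{2\delta}{1-\delta}.
$$

Thus (10) yields

$$
\sum_{k=1}^nV_k\le P+\frac{\beta RM}{1-\beta}+\frac{\beta\tilde MR}{1-\beta}+\frac{4\delta\hat MR}{1-\delta},\qquad P:=\frac{DBn^\eta}{2\alpha}+\frac{\alpha\tilde B^2\tilde M^2n^{1-\eta}}{2\tilde\zeta(1-\eta)}.
$$

By (A4) and (A5), $B\tilde B^2\ge d$. The arithmetic–geometric mean inequality therefore gives $P\ge\sqrt{DB}\,\tilde B\tilde M\ge RM$, so the first two terms total at most $P/\tilde b$. Dividing by $n$ and using $\tilde b,\tilde\zeta\le1$ proves (5). ∎
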